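# Hyperspectral Blind Reconstruction Beyond Subspaces: Exact and Stable Decoding for Unknown Algebraic Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Spectral compressive acquisition (SpeCA) measures each pixel with $m_a$ shared random projections and one pixel-dependent projection. Its decoder requires the whole image to lie in a subspace of dimension at most $m_a$. This paper shows that the same encoder, with Gaussian projections, suffices for unknown nonlinear models. Let the model be any union of $K$ subspaces of dimension $r$, or any algebraic set of dimension $r$ and degree $K$. For each fixed $\gamma\in(0,1]$, we give a polynomial-time blind decoder that uses $m_a=O(r^{1+\gamma}+\log(K/\varepsilon))$. It requires polynomially many pixels of bounded norm and takes the noise level $\delta$ as input. It reconstructs the pixels within distance $\delta$ of the model with error $O(m_a\delta/\sqrt\varepsilon)$, except for an expected fraction $O(\varepsilon)$ of the image. The other pixels are arbitrary and may be the majority. No incoherence, separation, conditioning, or general position is assumed, and $m_a$ does not depend on $\delta$. For noise-free data, a second decoder has no parameters and almost surely returns no wrong pixel. It recovers all but a bounded number of pixels under a monomial count that is sharp to within one measurement. Running times refer to exact real arithmetic.**

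***Index Terms*—Hyperspectral imaging, blind compressive sensing, random projections, union of subspaces, nonlinear mixing, Hilbert function, outliers.**

## I. Introduction

Random projections move the cost of hyperspectral dimensionality reduction from the sensor to the ground station. In the SpeCA scheme of Martín and Bioucas-Dias [1], a matrix shared by all pixels supplies their coordinates in the signal subspace. A few pixel-dependent projections then supply a basis of that subspace. An image of rank $p$ is thus recovered blindly, by linear algebra, from about $p+1$ measurements per pixel.

The rank counts all the materials in a scene, although each pixel usually contains only a few. A scene with $K$ classes, each mixing $r$ materials, may have rank $Kr$. Nonlinear mixing and anomalies raise the rank further, and the scheme then stops compressing.

The question studied here is whether a blind and efficient decoder can work at a rate governed by $r$. We want the guarantee to hold however the classes are arranged, since spectral signatures are highly correlated and different classes share materials. We also want it to survive noise.

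### A. Proposed Approach and Contributions

We keep the SpeCA encoder and replace the rank by the *Hilbert function* $H(t)$, which is the rank of the data after all monomials of degree at most $t$ have been appended. It is compared with the number $N$ of such monomials in the shared measurements.

1. **Exact reconstruction (Theorem 1).** If $H(t)\le N$ for some $t$, all but $(n_b+1)H(t)$ pixels are recovered exactly, where $n_b$ is the number of bands. The remaining pixels are flagged. For a subspace and $t=1$, this condition is the rank condition of [1].
2. **Stable reconstruction (Theorem 2).** If $H(t)$ is a small fraction of $N$ and the image is large enough, all but a small expected fraction of the image is either far from the model or recovered with error proportional to the noise. The proportionality factor depends on neither $n_b$ nor the geometry of the model.

Both results use the fact that a random shared matrix is a typical matrix. A polynomial relation among the projected pixels must persist when that matrix is perturbed. Differentiating the relation yields a formula for the *unprojected* pixels. With noise, this argument becomes an inequality for the Laplacian of a plurisubharmonic function of the measurement matrix. The mean of that Laplacian is at most $t$ for every image, which is why no condition number appears.

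### B. Related Work

The closest work is that of Ongie *et al.* [2], who introduced algebraic variety models for matrix completion. A count of degrees of freedom led them to predict that about $rK^{1/t}$ entries per column suffice for $K$ subspaces. Their algorithm has no recovery guarantee, and the later analysis [3] concerns identifiability for generic data. We prove that this count is attained efficiently for every model, under SpeCA measurements. The entrywise problem is not addressed.

For unions of subspaces with missing entries, the method of [4] needs incoherence, generic data, and superpolynomially many columns. The results of [5] are information theoretic. Blind compressive sensing [6]–[8] has been analyzed under structural or probabilistic assumptions, and [9] gives identifiability conditions for general low-dimensional models. Hazan and Ma [10] need no generative model, but their code length grows as the inverse square of the target error. We know of no earlier efficient blind decoder for arbitrary unions of subspaces whose rate is below the global rank and independent of the accuracy.

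For uncompressed data in dimension $m$, Hardt and Moitra [11] find an $r$-dimensional subspace containing more than a fraction $r/m$ of the points, under general position. They give evidence of hardness below this fraction. Polynomial lifting passes the threshold for randomly perturbed outliers [12]. We allow arbitrary outliers, but we reconstruct pixels without identifying subspaces.

Several ingredients are classical. Derivatives of vanishing polynomials are used in generalized PCA [13]. Differentiating an eliminant with respect to the projection is Kronecker's device in polynomial system solving [14]. Our normalization is the Lewis weight iteration [15], a relative of Tyler's estimator [16], of the radial isotropy used in [11], and of balanced metrics [17]. The plurisubharmonicity in Lemma 4 is an instance of the Kiselman–Loeb minimum principle [18], [19].

### C. Paper Organization

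Section II describes the two decoders and states their guarantees. Section III specializes them to mixing models, and Section IV concludes. The theorems are proved in the appendices.

## II. Problem Formulation and Proposed Solution

Let $x_1,\dots,x_n\in\mathbb R^{n_b}$ be the pixels. They are arbitrary, but fixed before the measurement vectors are drawn.

For $V\subset\mathbb R^{n_b}$, let $H_V(t)$ be the dimension of the space of functions on $V$ given by polynomials of degree at most $t$. Let $v(u)$ list the monomials of degree at most $t$ in $m$ variables, including the constant. Its length is

$$N=N(m,t):=\binom{m+t}{t}.$$

Thus $H_V(t)=N(r,t)$ when $V$ is an $r$-dimensional subspace.

### A. The Measurement Strategy

As in [1], the sensor transmits

$$Ax_i\in\mathbb R^{m_a},\qquad y_i=b_i^Tx_i,\qquad i=1,\dots,n. \tag{1}$$

All entries of $A\in\mathbb R^{m_a\times n_b}$ and $b_i\in\mathbb R^{n_b}$ are independent $\mathcal N(0,1)$ variables known to the decoder. The rate is $m_a+1$ measurements per pixel. The model $V$ is never given to the decoder.

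### B. The Exact Reconstruction Algorithm

In this subsection, $m=m_a\ge1$ and $u_i=Ax_i$. We look for a rational inverse $x=P(u)/q(u)$, where $q$ and the $n_b$ components of $P$ have degree at most $t$. Each pixel contributes one linear equation in their coefficients:

$$b_i^TP(u_i)-y_i\,q(u_i)=0. \tag{2}$$

A single inverse need not serve the whole image, so we solve (2) on subsets. For a set $J$ of pixels, $\mathrm{Solve}(J,t)$ consists of two steps.

1. Let $J'$ contain those $i\in J$ whose equation is a linear combination of the other equations in $J$.
2. For each $i\in J'$, if some solution of the equations in $J'$ has $q(u_i)\ne0$, output $\widehat x_i=P(u_i)/q(u_i)$.

Let $h_J(t)$ be the rank of $\{v(u_i):i\in J\}$. The function $J\mapsto\lambda h_J(t)-|J|$ is submodular for $\lambda\ge0$. It therefore has a unique largest minimizer, which can be computed in strongly polynomial time [20].

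**Algorithm 1: Exact decoder**

1. Set $U:=\{1,\dots,n\}$. A pixel leaves $U$ when it is output.
2. For $t=1,\dots,n$:
   - run $\mathrm{Solve}(U,t)$;
   - set $\lambda:=\max\{n_b+1,\,|U|/N(m,t)\}$;
   - run $\mathrm{Solve}(J,t)$ on the largest minimizer $J\subset U$ of $\lambda h_J(t)-|J|$.
3. Repeat step 2 until it outputs nothing. Flag the pixels in $U$ as unresolved.

**Theorem 1.** *For every image, Algorithm 1 uses a number of arithmetic operations and comparisons polynomial in $n,n_b,m_a$. With probability one, every output equals the true pixel, and the following hold for all $t\ge1$ and all $V\subset\mathbb R^{n_b}$, with $N=N(m_a,t)$.*

**(a)** *The unresolved pixels satisfy*

$$\#\{i\in U:x_i\in V\}\le H_V(t)\max\{n_b+1,\ |U|/N\}.$$

**(b)** *If all pixels lie in $V$ and $H_V(t)\le N$, then $|U|\le(n_b+1)H_V(t)$.*

*Proof.* See Appendix A. □

### C. The Stable Reconstruction Algorithm

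Noise destroys the rank tests of Algorithm 1, and the denominators $q(u_i)$ may be arbitrarily small. The stable decoder returns to the two steps of SpeCA. It computes a vector $s_i$ from the shared measurements and then fits $x_i\approx Ms_i$ using the values $y_i$. The vectors $s_i$ are now nonlinear features.

Let $m_a=2m$. Split $A$ into two blocks of $m$ rows and put $G=(A_1+\sqrt{-1}A_2)/\sqrt2$. This is a standard complex Gaussian matrix, and $Gx_i$ is known. Given $t,\delta,\varepsilon$, set $N=N(m,t)$ and

$$\sigma=10\delta\sqrt{m+\ln(1/\varepsilon)},\qquad \eta=\frac{10^{-5}}t,\qquad L=\Big\lceil C_0\frac{N^4+\ln(1/\varepsilon)}{\eta^2}\Big\rceil,$$

$$R=\frac1\sigma\sqrt{\frac{mn_b}\varepsilon}+\sqrt{\frac{mL}\varepsilon},\qquad \frac1\alpha=2t\ln\frac{8R^{2m}}\eta .$$

Here $C_0\ge1$ is a sufficiently large absolute constant.

The decoder draws its own independent standard complex Gaussian *dithers* $g_1,\dots,g_L\in\mathbb C^m$ and forms

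$$u_i=Gx_i/\sigma,\qquad v_{ik}=v(u_i+g_k),\qquad v_{ikj}=(\partial_jv)(u_i+g_k).$$

For a positive definite $Q\in\mathbb C^{N\times N}$, define

$$\rho_{ik}=v_{ik}^*Qv_{ik},\qquad \omega_{ik}=\frac{\rho_{ik}^\alpha}{\sum_{i',k'}\rho_{i'k'}^\alpha},\qquad T(Q)=\Big(\sum_{i,k}\rho_{ik}^{\alpha-1}v_{ik}v_{ik}^*\Big)^{-1}, \tag{3}$$

$$W_{ik}=\frac{\omega_{ik}}{\rho_{ik}}\Big(Q-\frac{Qv_{ik}v_{ik}^*Q}{\rho_{ik}}\Big),\qquad w_i=\sum_{k,j}v_{ikj}^*W_{ik}v_{ikj}. \tag{4}$$

The weights $w_i$ are positive because $v_{ikj}$ is never a multiple of $v_{ik}$.

**Algorithm 2: Stable decoder**

1. Starting from $I$, apply $T$ a total of $\lceil\alpha^{-1}\ln(\alpha^{-1}\ln(nL)+2\alpha^{-2})\rceil$ times. Call the result $\widehat Q$.
2. Compute $\widehat W_{ik}$ and $\widehat w_i$ from (3) and (4) with $Q=\widehat Q$.
3. Let $s_i\in\mathbb R^{2mN^2}$ list the real and imaginary parts of the entries of the matrices
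$$\widehat w_i^{-1}\sum_kv_{ik}v_{ikj}^*\widehat W_{ik},\qquad j=1,\dots,m.$$
4. Output $\widehat x_i=\widehat M_is_i$, where $\widehat M_i$ is the minimum-norm minimizer of
$$\sum_{l\ne i}\widehat w_l\,(y_l-b_l^TMs_l)^2 .$$

**Theorem 2.** *Let $m,t\ge1$, $m_a=2m$, $N=N(m,t)$, $0<\delta\le1$, and $0<\varepsilon\le1/3$. Suppose that $\|x_i\|\le1$ for all $i$. For any $V\subset\mathbb R^{n_b}$, let $\mathcal I$ be the set of pixels within distance $\delta$ of a point of $V$. Then Algorithm 2 satisfies*

$$\mathbb E\,\#\Big\{i\in\mathcal I:\|\widehat x_i-x_i\|>C\delta\sqrt{\frac{t\,(m+\ln(1/\varepsilon))}{\varepsilon}}\Big\}\le 4n\frac{H_V(t)}N+5\varepsilon n+8n_bmN^2, \tag{5}$$

*where $C$ is an absolute constant. The number of operations is polynomial in $n,n_b,N,\ln(1/\delta)$, and $\ln(1/\varepsilon)$.*

*Proof.* See Appendix B. □

The displacements from $V$ need not be random, and the pixels outside $\mathcal I$ are restricted only in norm. Real powers, logarithms, and Gaussian draws count as single operations.

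### D. A brief note on the measurement rate and complexity

Algorithm 1 never has to form $v(u_i)$. The matrix $[(1+u_i^Tu_l)^t]_{i,l}$ is a Gram matrix of these vectors for a positive diagonal inner product. Its column space is therefore exactly the space of evaluations of polynomials of degree at most $t$. Each linear system then has at most $(n_b+1)n$ unknowns, and step 2 runs at most $n+1$ times. Neither the rank nor the degree has to be estimated.

Both quantities in Theorem 1(b) are nearly optimal, even for decoders with unlimited time. Assume $n_b\ge m_a+2$.

*The threshold cannot be raised to $N(m_a+1,t)$.* Take $x_i=Mz_i$, with $M\in\mathbb R^{n_b\times(m_a+1)}$ and the $z_i$ independent and Gaussian. Given $M$ and the measurement vectors, the measurements have a positive density. Hence $M$ has a density given the measurements. Any proposed nonzero pixel lies in the range of $M$ with probability zero, so almost surely no pixel is recovered.

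*The number of unresolved pixels cannot be lowered below $(n_b-m_a-1)H$.* Take $H\le N$ independent Gaussian spectra and repeat each one $n_b-m_a-1$ times. Their Hilbert function is at most $H$. Each is observed along at most $n_b-1$ directions, so almost surely none is recovered.

## III. Results for Mixing Models

Call $V$ an *$(r,K)$-model* if $H_V(t)\le K\,N(r,t)$ for every $t$. Hilbert functions are subadditive over unions, which gives the following examples.

- Any union of $K$ affine subspaces of dimension at most $r$ is an $(r,K)$-model. This covers linear mixing with at most $r$ materials per pixel, where $K$ counts the combinations of materials that occur.
- A union of $K_0$ images of polynomial maps of degree $d$ on $\mathbb R^r$ is an $(r,K_0d^r)$-model, since $N(r,dt)\le d^rN(r,t)$. Bilinear mixing has $d=2$.
- Any subset of a complex algebraic set of dimension at most $r$ is an $(r,K)$-model, where $K$ is the sum of the degrees of the components. This follows from Chardin's bound $H(t)\le(\text{degree})\cdot N(\text{dimension},t)$ for each component [21].

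We will use the fact that, for $m\ge r$,

$$\frac{N(m,t)}{N(r,t)}=\prod_{j=1}^t\frac{m+j}{r+j}\ge\Big(\frac{m+t}{r+t}\Big)^t. \tag{6}$$

### A. Noise-free data

**Corollary 1.** *Suppose that all pixels lie in an $(r,K)$-model and that $m_a+t\ge(r+t)K^{1/t}$ for some $t\ge1$. Then Algorithm 1 almost surely recovers all but $(n_b+1)K\,N(r,t)$ pixels.*

*Suppose in addition that the pixels form classes, and that the pixels of class $c$ are $\psi_c(z_i)$, where $\psi_c$ is a polynomial map and the $z_i$ are independent and have densities. Assume that the image $V_c$ of $\psi_c$ lies in the model and that class $c$ has more than $(n_b+1)H_{V_c}(t)$ pixels, for every $c$. Then every pixel is almost surely recovered.*

*Proof.* The first claim follows from (6) and Theorem 1(b). It gives $|U|/N\le n_b+1$, so by Theorem 1(a) no class is contained in $U$.

The set $U$ is determined by the ranks of finitely many matrices whose entries are polynomials in $A$, the $b_i$, and the $z_i$. Almost surely each rank takes its generic value. These values are invariant under permutations within a class, and the algorithm commutes with relabeling. Thus $U$ is a union of classes, and it is empty. □

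Given enough pixels, $m_a=r+1$ suffices for every $(r,K)$-model. Indeed, the ratio in (6) is then $1+t/(r+1)$, so Theorem 1(b) applies for large $t$.

### B. Noisy data with outliers

**Corollary 2.** *Let $r,K\ge1$, $0<\gamma\le1$, and $0<\varepsilon\le1/3$. There are a degree $t$, a number of shared measurements*

$$m_a=O\big(r^{1+\gamma}+\ln(K/\varepsilon)\big),$$

*and a size $n_0=n_b(rK/\varepsilon)^{O(1/\gamma)}$ with the following property. Consider any $(r,K)$-model $V$, any $\delta\in(0,1]$, and any image of $n\ge n_0$ pixels in the unit ball. The expected number of pixels in $\mathcal I$ for which Algorithm 2 has error above $C'm_a\delta/\sqrt\varepsilon$ is at most $10\varepsilon n$, where $C'$ is absolute. For fixed $\gamma$, the running time is polynomial in $n$ and $\ln(1/\delta)$.*

*Proof.* Put

$$\ell=\ln(K/\varepsilon)\ge1,\quad \beta=1+r/\ell,\quad \mu=e\beta^\gamma,\quad t=\lceil\ell/\ln\mu\rceil,\quad m=\lceil\mu(r+t)\rceil .$$

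By (6), $H_V(t)/N\le K\mu^{-t}\le\varepsilon$. Since $\ell/\mu\le t\le2\ell$, we have

$$m+t\le4\mu\beta\ell=O(r^{1+\gamma}+\ell)$$

and

$$N\le\big(e(m+t)/t\big)^t\le(4e\mu^2\beta)^t\le\mu^{6t/\gamma}\le\big(e(1+r)K/\varepsilon\big)^{6/\gamma}.$$

Also $m\ge\max\{t,\ell\}$. Apply Theorem 2 with $n_0=8n_bmN^2/\varepsilon$. □

For example, take $K=1$ and suppose that only a fraction $\theta$ of the pixels lies near an $r$-dimensional subspace. With $\varepsilon=\theta/100$, on average at least $90\%$ of those pixels are recovered to within $O(m_a\delta/\sqrt\theta)$. The rate is $O(r^{1+\gamma}+\ln(1/\theta))$, whatever the other pixels in the unit ball are.

## IV. Conclusions and Future Research Lines

The Gaussian SpeCA encoder supports efficient blind reconstruction of every algebraic model. Its rate can be made nearly linear in the dimension of the model and logarithmic in the degree. For all but a small expected fraction of the image, the error near the model is proportional to the noise, regardless of singularities or nearly coincident components.

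These results are theoretical. The polynomial costs are large, and we have run no experiments and made no finite-precision analysis. For sparse mixing, the cost is polynomial in the number of material combinations, which may greatly exceed the number of materials. It remains open whether this dependence can be reduced, and whether $r^{1+\gamma}$ can be replaced by $O(r)$ at polynomial cost.

## Appendix A: Proof of Theorem 1

Write $H_J(t)$ for the Hilbert function of $\{x_i:i\in J\}$. Polynomials in $Ax$ are polynomials in $x$, so $h_J(t)\le H_J(t)$. The running time was established in Section II-D.

**Lemma 1.** *Almost surely, the following holds for every nonempty $J$ and every $t\ge1$. If $h_J(t)<N$ or $H_J(t)\le N$, there are $P,q$ of degree at most $t$ such that $q(u_i)x_i=P(u_i)$ on $J$ and $q(u_i)\ne0$ for some $i\in J$.*

*Proof.* Let $Z(A)$ have rows $v(Ax_i)^T$, $i\in J$. Its entries are polynomials in $A$. Almost surely, for all $J$ and $t$, its rank is the maximum over all choices of $A$.

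Suppose that $h_J(t)<N$. Choose a nonzero polynomial $f$ of least degree that vanishes at all $u_i$, $i\in J$. Its degree lies between $1$ and $t$. Some derivative $q=\partial_jf$ is a nonzero polynomial. By minimality, $q$ does not vanish at all these points.

Identify $f$ with its coefficient vector. Let $A_z$ be obtained by adding $z$ to entry $(j,c)$ of $A$. Since $Z(A)f=0$,

$$\lim_{z\to0}z^{-1}Z(A_z)f=\big(q(u_i)\,x_{ic}\big)_{i\in J}.$$

This vector lies in the range of $Z(A)$. Otherwise, for small $z\ne0$, the vector $z^{-1}Z(A_z)f$ and the perturbations of $h_J(t)$ independent columns of $Z(A)$ would be independent, contradicting maximality of the rank.

Hence $q(u_i)x_{ic}=P_c(u_i)$ on $J$ for some $P_c$ of degree at most $t$. The same $q$ serves every band $c$.

In the remaining case, $h_J(t)=H_J(t)=N$. Polynomials of degree at most $t$ in $u$ and in $x$ then give the same functions on $J$, and we take $q=1$. □

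**Lemma 2.** *Almost surely, every output of every call $\mathrm{Solve}(J,t)$ is correct. If $J$ satisfies the hypothesis of Lemma 1 and $|J|>(n_b+1)h_J(t)$, the call outputs at least one pixel.*

*Proof.* Fix a set $J'$, an index $i\in J'$, and $t$. Condition on $A$ and on all $b_l$ with $l\ne i$. Suppose that some solution of the equations in $J'\setminus\{i\}$ has $P(u_i)-q(u_i)x_i\neq0$. Almost surely $b_i$ is not orthogonal to this vector, and then equation $i$ is not a combination of the others in $J'$.

Take a union over all $J',i,t$. Almost surely, whenever equation $i$ is redundant in $J'$, all solutions satisfy $P(u_i)=q(u_i)x_i$. In $\mathrm{Solve}$, the deleted equations take part in no linear dependence, so every retained equation is still redundant in $J'$. This proves correctness.

The coefficient vector of equation $i$ is $(b_i,-y_i)\otimes v(u_i)$. The equations in $J$ therefore have rank at most $(n_b+1)h_J(t)$, and $J'$ is nonempty under the stated size condition. The hypothesis of Lemma 1 passes to $J'$. That lemma supplies a solution with a nonzero denominator at some pixel of $J'$. □

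Now consider the last pass of Algorithm 1, and let $t\le n$. Suppose that some $J\subset U$ has $|J|>\lambda h_J(t)$. The chosen minimizer then has the same property. Since $\lambda\ge|U|/N$, it has $h_J(t)<N$. Since $\lambda\ge n_b+1$, Lemma 2 produces an output, which is a contradiction.

Thus $|J|\le\lambda h_J(t)$ for all $J\subset U$. Taking $J=\{i\in U:x_i\in V\}$ proves (a). Applying Lemma 2 to the call $\mathrm{Solve}(U,t)$ proves (b).

For $t>n$, both claims follow from (a) at degree $n$, because $N(m,n)>n$ and $H_V$ is nondecreasing. □

## Appendix B: Proof of Theorem 2

The proof has three main parts. Lemma 4 shows that a linear map of the features approximates the pixels in the norm weighted by $w_i$. Lemma 5 shows that few pixels near $V$ have small weight. Lemma 6 shows that one pixel-dependent measurement per pixel suffices to learn the map.

Write $\Delta=\sum_j\partial_j\bar\partial_j$, which is one quarter of the real Laplacian. A smooth real function is plurisubharmonic if its restriction to every complex line is subharmonic. The vectors $g,g'$ are independent standard complex Gaussians, with density $\pi^{-D}e^{-\|z\|^2}$ on $\mathbb C^D$.

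With $\|a\|_Q^2=a^*Qa$, definition (4) reads

$$a^*W_{ik}a=\frac{\omega_{ik}}{\rho_{ik}}\min_{\zeta\in\mathbb C}\|a-\zeta v_{ik}\|_Q^2. \tag{7}$$

We also use $1\le\|v(u)\|^2\le(1+\|u\|^2)^t$.

### 1) The dithers

We need two published facts.

- The sets $\{f>0\}$, with $f$ in a real vector space of dimension $D$, have VC dimension at most $D$. Hence $C_0\eta^{-2}(D+\ln(1/\varepsilon))$ independent samples estimate all their probabilities to within $\eta$, with probability at least $1-\varepsilon$ [22].
- If $B\subset\mathbb R^D$ is a convex body, $S\subset B$ has positive volume, and $f$ is a polynomial of degree at most $d$, then $\sup_B|f|\le(4D\operatorname{vol}B/\operatorname{vol}S)^d\sup_S|f|$ [23].

Let $\mathcal P$ be the space of real-valued polynomials on $\mathbb C^m$ of degree at most $2t$ in $u$ and at most $2t$ in $\bar u$. It is translation invariant and has dimension $N(m,2t)^2\le N^4$.

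Let $\Omega$ be the event that $\|G\|_F^2\le mn_b/\varepsilon$, that $\sum_k\|g_k\|^2\le mL/\varepsilon$, and that

$$\Big|\tfrac1L\#\{k:f(g_k)>0\}-\Pr\big(f(g)>0\big)\Big|\le\eta\quad\text{for all }f\in\mathcal P. \tag{8}$$

The first fact and Markov's inequality give $\Pr(\Omega)\ge1-3\varepsilon$.

Let $B\subset\mathbb C^m$ be the centered ball of radius $R$. On $\Omega$, it contains every $u_i+g_k$, and $\Pr_g(u_i+g\notin B)\le\eta$.

Let $f=v^*Q'v$, with $Q'\ne0$ positive semidefinite. By the second fact, the part of $B$ where $f<e^{-1/\alpha}\max_Bf$ has volume at most

$$8m\,\frac{\pi^mR^{2m}}{m!}\,e^{-1/(2t\alpha)}\le\pi^m\eta .$$

The Gaussian density is at most $\pi^{-m}$. Together with (8), this shows that on $\Omega$, for all such $f$ and all $i$,

$$\#\{k:f(u_i+g_k)<e^{-1/\alpha}\max\nolimits_Bf\}\le3\eta L. \tag{9}$$

### 2) The normalization

Since $L\ge N$, almost surely no nonzero polynomial of degree at most $t$ vanishes at all the dithers. By translation, the $v_{ik}$ then span $\mathbb C^N$ for *every* $G$. Thus $T$ is always defined.

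Positive definite matrices form a complete metric space under

$$d(Q,Q')=\min\{a\ge0:e^{-a}Q'\preceq Q\preceq e^aQ'\}.$$

By (3), $Q\preceq e^aQ'$ implies $T(Q)\preceq e^{(1-\alpha)a}T(Q')$. So $T$ is a contraction with ratio $1-\alpha$ and has a unique fixed point $Q=Q(G)$. Its derivative there has spectral radius at most $1-\alpha$. The implicit function theorem shows that $Q(G)$ is smooth.

From now on, symbols without hats refer to this fixed point. Let $\rho(u)=\|v(u)\|_Q^2$, and let $\Pi(u)$ be the orthogonal projector onto the line through $Q^{1/2}v(u)$. Write $\Pi_{ik}=\Pi(u_i+g_k)$. The fixed point equation says that $\sum\rho_{ik}^\alpha\Pi_{ik}=I$. Taking traces gives

$$\sum_{i,k}\omega_{ik}\Pi_{ik}=I/N. \tag{10}$$

On $\Omega$,

$$(1+R^2)^{-t}e^{-1/\alpha}I\preceq T(I)^{-1}\preceq nL(1+R^2)^tI.$$

The upper bound follows from the bound on $\|v\|$. For the lower bound, apply (9) to $f=|a^*v|^2$ with $\|a\|=1$. This function has mean one on the unit torus, which lies in $B$, so $\max_Bf\ge1$.

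It follows that $d(I,T(I))\le\ln(nL)+2/\alpha$. Since $d(I,Q)\le d(I,T(I))/\alpha$, step 1 of the algorithm gives $d(\widehat Q,Q)\le1$. By (7) and $\alpha\le1/2$,

$$e^{-3}W_{ik}\preceq\widehat W_{ik}\preceq e^3W_{ik}\quad\text{on }\Omega. \tag{11}$$

Both $L$ and $1/\alpha$ are polynomial in the parameters listed in the theorem, since $m,t\le N$. This proves the bound on the running time.

### 3) A weighted approximation valid for every image

The next lemma is a standard growth estimate, which we prove for completeness.

**Lemma 3.** *Let $\Phi$ be smooth and plurisubharmonic on $\mathbb C^D$, with $\Phi(z)\le t\ln(1+\|z\|^2)+O(1)$. Then $\mathbb E\,\Delta\Phi(g)\le t$.*

*Proof.* Let $\varphi(a)$ be the mean of $\Phi$ over the sphere of radius $a$. It is an average of circle means on complex lines, so it is convex in $\ln a$. The growth bound forces $a\varphi'(a)\le2t$.

By the divergence theorem, the integral of $4\Delta\Phi$ over the ball of radius $a$ is $\varphi'(a)$ times the area of the sphere. Insert $e^{-\|z\|^2}=\int_{\|z\|}^\infty2ae^{-a^2}da$ and use Tonelli's theorem. This gives

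$$\mathbb E\,\Delta\Phi(g)=\tfrac12\mathbb E\big[\|g\|\,\varphi'(\|g\|)\big]\le t.\qquad\square$$

**Lemma 4.** *Let $\mathcal E=\min_M\sum_i\widehat w_i\|x_i-Ms_i\|^2$. Then $\mathbb E[\mathcal E\,1_\Omega]\le e^3\sigma^2t$.*

*Proof.* Fix the dithers and define

$$F(G,Q')=\frac1\alpha\ln\sum_{i,k}(v_{ik}^*Q'v_{ik})^\alpha-\frac1N\ln\det Q',\qquad\Phi(G)=F(G,Q(G)).$$

First, $Q(G)$ minimizes $F(G,\cdot)$. To see this, put $S=Q^{-1/2}Q'Q^{-1/2}$. Two applications of Jensen's inequality, followed by (10), give

$$\begin{aligned}F(G,Q')-F(G,Q)&=\frac1\alpha\ln\sum_{i,k}\omega_{ik}\big(\operatorname{tr}\Pi_{ik}S\big)^\alpha-\frac1N\operatorname{tr}\ln S\\&\ge\sum_{i,k}\omega_{ik}\operatorname{tr}(\Pi_{ik}\ln S)-\frac1N\operatorname{tr}\ln S=0.\end{aligned}$$

In particular, $\Phi(G)\le F(G,I)\le t\ln(1+\|G\|_F^2)+O(1)$, with a constant independent of $G$.

Next, consider a complex line $G+zE$. For some matrix $\Xi$,

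$$Q(G+zE)=Q+zQ\Xi+\bar z\,\Xi^*Q+O(|z|^2).$$

The matrix $\widetilde Q(z)=e^{\bar z\Xi^*}Qe^{z\Xi}$ has the same first-order expansion. The gradient of $F(G+zE,\cdot)$ vanishes at its minimizer, so

$$\Phi(G+zE)=F(G+zE,\widetilde Q(z))+O(|z|^4).$$

We may therefore compute $\partial_z\bar\partial_z$ at zero from the right-hand side.

The term $\ln\det\widetilde Q(z)$ is harmonic. The other term is $\alpha^{-1}\ln\sum e^{\alpha\phi_{ik}}$, where

$$\phi_{ik}(z)=\ln\big\|e^{z\Xi}\,v(u_i+g_k+zEx_i/\sigma)\big\|_Q^2 .$$

Its mixed derivative at zero is

$$\sum\omega_{ik}\,\partial\bar\partial\phi_{ik}+\alpha\Big(\sum\omega_{ik}|\partial\phi_{ik}|^2-\Big|\sum\omega_{ik}\partial\phi_{ik}\Big|^2\Big)\ge\sum\omega_{ik}\,\partial\bar\partial\phi_{ik}.$$

For a nonvanishing holomorphic vector $a(z)$,

$$\partial\bar\partial\ln\|a\|_Q^2=\min_\zeta\|a'-\zeta a\|_Q^2\big/\|a\|_Q^2. \tag{12}$$

Combining this with (7), we obtain

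$$\partial_z\bar\partial_z\Phi(G+zE)\big|_{z=0}\ge\sum_{i,k}\Big\|\Xi v_{ik}+\frac1\sigma\sum_j(Ex_i)_jv_{ikj}\Big\|_{W_{ik}}^2\ge0. \tag{13}$$

Thus $\Phi$ is plurisubharmonic, and Lemma 3 gives $\mathbb E_G\Delta\Phi\le t$.

Now sum (13) over the coordinate matrices $E$, indexed by $(j,c)$, and call the corresponding matrices $\Xi_{jc}$. On $\Omega$, (11) gives

$$e^3\Delta\Phi\ge\sum_{i,c}\sum_{k,j}\Big\|\Xi_{jc}v_{ik}+\frac{x_{ic}}\sigma v_{ikj}\Big\|^2_{\widehat W_{ik}}.$$

For each $(i,c)$, apply the Cauchy–Schwarz inequality against the array $(v_{ikj})_{k,j}$, whose squared norm is $\widehat w_i$. This yields

$$e^3\Delta\Phi\ge\sum_{i,c}\widehat w_i\Big|\frac{x_{ic}}\sigma+\sum_j\operatorname{tr}\Big(\Xi_{jc}\,\widehat w_i^{-1}\sum_kv_{ik}v_{ikj}^*\widehat W_{ik}\Big)\Big|^2 .$$

The real part of the sum over $j$ is a linear function of $s_i$ whose coefficients do not depend on $i$. Hence $\mathcal E\le e^3\sigma^2\Delta\Phi$ on $\Omega$. Since $\Delta\Phi\ge0$ everywhere, taking expectations proves the lemma. □

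### 4) Few pixels near the model have small weight

For $i\in\mathcal I$, fix $x_i^0\in V$ with $\|x_i-x_i^0\|\le\delta$, and put $u_i^0=Gx_i^0/\sigma$. Call $i$ *close* if $\|u_i-u_i^0\|\le\sqrt2/10$.

For a unit vector $a$, we have $\mathbb E\,e^{\|Ga\|^2/2}=2^m$. By Markov's inequality, each $i\in\mathcal I$ is close with probability at least $1-\varepsilon$.

**Lemma 5.** *On $\Omega$, at most $4nH_V(t)/N$ close pixels have $w_i\le10^{-4}/n$.*

*Proof.* Fix an outcome in $\Omega$. Expectations in this proof are over $g,g'$ only.

Put $\kappa=\Delta\ln\rho$. By (7) and (12),

$$w_i=\sum_k\omega_{ik}\,\kappa(u_i+g_k).$$

Lemma 3, applied to $\ln\rho(u_i+\cdot)$, gives $\mathbb E\kappa(u_i+g)\le t$.

Call $k$ *heavy* for $i$ if $\rho_{ik}\ge e^{-1/\alpha}\max_B\rho$. A heavy index has $\omega_{ik}\ge1/(enL)$. By (9), at most $3\eta L$ indices are not heavy.

Consider a close pixel with $w_i\le10^{-4}/n$, and put $\tau=100t$. Both $\kappa\rho^2$ and $\rho^2$ belong to $\mathcal P$, so (8) applies to the superlevel sets of $\sqrt\kappa$. Integrating over the levels in $[0,\tau]$, we find

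$$\mathbb E\min\{\sqrt{\kappa(u_i+g)},\tau\}\le\frac1L\sum_{k\text{ heavy}}\sqrt{\kappa(u_i+g_k)}+4\tau\eta\le\sqrt{enw_i}+4\tau\eta .$$

Since $\sqrt\kappa\le\min\{\sqrt\kappa,\tau\}+\kappa/\tau$, it follows that

$$\mathbb E\sqrt{\kappa(u_i+g)}\le0.017+0.004+0.01=0.031 .$$

We now use the Gaussian rotation argument of Maurey and Pisier [24]. Put $g_\theta=g\cos\theta+g'\sin\theta$. Its velocity $\dot g_\theta$ is a standard Gaussian independent of $g_\theta$. In operator norm,

$$\Big\|\frac d{d\theta}\Pi(u_i+g_\theta)\Big\|=\rho^{-1/2}\Big\|(I-\Pi)Q^{1/2}\sum_j(\dot g_\theta)_j\,\partial_jv\Big\|,$$

where the functions on the right are evaluated at $u_i+g_\theta$. Given $g_\theta$, the second moment of this quantity is $\kappa(u_i+g_\theta)$. Integrating over $[0,\pi/2]$ gives

$$\mathbb E\|\Pi(u_i+g)-\Pi(u_i+g')\|\le0.031\,\pi/2\le0.05 .$$

The laws of $u_i+g'$ and $u_i^0+g'$ have relative entropy $\|u_i-u_i^0\|^2$. By Pinsker's inequality, their total variation distance is at most $0.1$. A difference of orthogonal projectors has norm at most one, so

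$$\mathbb E\|\Pi(u_i+g)-\Pi(u_i^0+g')\|\le0.15. \tag{14}$$

Let $\Gamma(g')$ be the orthogonal projector onto the span of $\{Q^{1/2}v(u_l^0+g'):l\in\mathcal I\}$. The entries of $v(Gx/\sigma+g')$ are polynomials of degree at most $t$ in $x$. Hence $\operatorname{rank}\Gamma(g')\le H_V(t)$.

Since $\Gamma(g')\succeq\Pi(u_i^0+g')$, inequality (14) gives

$$\mathbb E\operatorname{tr}\big(\Gamma(g')\Pi(u_i+g)\big)\ge0.85 .$$

For fixed $g'$, this trace takes values in $[0,1]$, and (8) applies to its superlevel sets as a function of $g$. Replacing $g$ by the dithers costs at most $\eta$. Dropping the indices that are not heavy costs at most $3\eta$. Therefore

$$\mathbb E\sum_k\omega_{ik}\operatorname{tr}\big(\Gamma(g')\Pi_{ik}\big)\ge\frac{0.85-4\eta}{en}\ge\frac1{4n}.$$

The left-hand side is nonnegative for every pixel. By (10), its sum over all pixels is at most $H_V(t)/N$. The lemma follows. □

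### 5) Learning the linear map

**Lemma 6.** *Conditionally on $G$ and the dithers, for every $a>0$,*

$$\mathbb E\,\#\{i:\widehat w_i\|x_i-\widehat x_i\|^2>a\}\le8n_bmN^2+18\,\mathcal E/a .$$

*Proof.* Consider the weighted least squares problem of step 4 with all $n$ pixels included. Let $\nu_i$ be its weighted residuals. Let $\chi_i$ be its leverages, that is, the diagonal entries of the projector onto the range of the weighted design matrix. Then $\sum_i\chi_i\le2n_bmN^2$. Comparison with a matrix attaining $\mathcal E$ gives $\mathbb E\sum_i\nu_i^2\le\mathcal E$.

Put $\nu_i'=\sqrt{\widehat w_i}\,b_i^T(x_i-\widehat x_i)$. The usual deletion identity is $\nu_i=(1-\chi_i)\nu_i'$. It holds without any rank assumption. Indeed, replacing response $i$ by its leave-one-out prediction makes residual $i$ zero, and it changes that residual by $-(1-\chi_i)\nu_i'$.

The vector $\widehat x_i$ is independent of $b_i$. A standard normal variable exceeds $2/3$ in absolute value with probability greater than $1/2$. Hence

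$$\begin{aligned}\Pr\big(\widehat w_i\|x_i-\widehat x_i\|^2>a\big)&\le2\Pr\big(\nu_i'^{\,2}>4a/9\big)\\&\le2\Pr(\chi_i>1/2)+2\Pr(\nu_i^2>a/9).\end{aligned}$$

Sum over $i$ and apply Markov's inequality to both terms. □

### 6) Conclusion

Take $a=18e^3\sigma^2t/(\varepsilon n)$. We exclude four groups of pixels.

- When $\Omega$ fails, we exclude all pixels. This costs at most $3\varepsilon n$ in expectation.
- The pixels of $\mathcal I$ that are not close cost at most $\varepsilon n$ in expectation.
- On $\Omega$, the close pixels with $w_i\le10^{-4}/n$ number at most $4nH_V(t)/N$, by Lemma 5.
- On $\Omega$, the pixels with $\widehat w_i\|x_i-\widehat x_i\|^2>a$ cost at most $8n_bmN^2+\varepsilon n$ in expectation, by Lemmas 4 and 6.

Every remaining pixel of $\mathcal I$ has $\widehat w_i\ge e^{-3}10^{-4}/n$ by (11). Therefore

$$\|x_i-\widehat x_i\|^2\le18\cdot10^4e^6\,\sigma^2t/\varepsilon .$$

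Substituting the value of $\sigma$ proves (5). □

## References

[1] G. Martín and J. M. Bioucas-Dias, "Hyperspectral blind reconstruction from random spectral projections," *IEEE J. Sel. Topics Appl. Earth Observ. Remote Sens.*, 2016.

[2] G. Ongie, R. Willett, R. Nowak, and L. Balzano, "Algebraic variety models for high-rank matrix completion," in *Proc. ICML*, 2017.

[3] G. Ongie, D. Pimentel-Alarcón, L. Balzano, R. Willett, and R. Nowak, "Tensor methods for nonlinear matrix completion," *SIAM J. Math. Data Sci.*, 2021.

[4] B. Eriksson, L. Balzano, and R. Nowak, "High-rank matrix completion," in *Proc. AISTATS*, 2012.

[5] D. Pimentel-Alarcón and R. Nowak, "The information-theoretic requirements of subspace clustering with missing data," in *Proc. ICML*, 2016.

[6] S. Gleichman and Y. Eldar, "Blind compressed sensing," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[7] J. Silva, M. Chen, Y. Eldar, G. Sapiro, and L. Carin, "Blind compressed sensing over a structured union of subspaces," arXiv:1103.2469.

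[8] M. Aghagolzadeh and H. Radha, "New guarantees for blind compressed sensing," arXiv:1508.01842.

[9] J. Tachella, D. Chen, and M. Davies, "Sensing theorems for unsupervised learning in linear inverse problems," *J. Mach. Learn. Res.*, 2023.

[10] E. Hazan and T. Ma, "A non-generative framework and convex relaxations for unsupervised learning," arXiv:1610.01132.

[11] M. Hardt and A. Moitra, "Algorithms and hardness for robust subspace recovery," in *Proc. COLT*, 2013.

[12] A. Bhaskara, A. Chen, A. Perreault, and A. Vijayaraghavan, "Smoothed analysis in unsupervised learning via decoupling," in *Proc. FOCS*, 2019.

[13] R. Vidal, Y. Ma, and S. Sastry, "Generalized principal component analysis (GPCA)," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2005.

[14] M. Giusti, G. Lecerf, and B. Salvy, "A Gröbner free alternative for polynomial system solving," *J. Complexity*, 2001.

[15] M. B. Cohen and R. Peng, "$\ell_p$ row sampling by Lewis weights," in *Proc. STOC*, 2015.

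[16] D. E. Tyler, "A distribution-free M-estimator of multivariate scatter," *Ann. Statist.*, 1987.

[17] S. K. Donaldson, "Some numerical results in complex differential geometry," *Pure Appl. Math. Q.*, 2009.

[18] C. O. Kiselman, "The partial Legendre transformation for plurisubharmonic functions," *Invent. Math.*, 1978.

[19] J.-J. Loeb, "Action d'une forme réelle d'un groupe de Lie complexe sur les fonctions plurisousharmoniques," *Ann. Inst. Fourier*, 1985.

[20] S. Iwata, L. Fleischer, and S. Fujishige, "A combinatorial strongly polynomial algorithm for minimizing submodular functions," *J. ACM*, 2001.

[21] M. Chardin, "Une majoration de la fonction de Hilbert et ses conséquences pour l'interpolation algébrique," *Bull. Soc. Math. France*, 1989.

[22] M. Anthony and P. Bartlett, *Neural Network Learning: Theoretical Foundations*. Cambridge Univ. Press, 1999, chs. 3–4.

[23] Yu. Brudnyi and M. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Math. USSR-Izv.*, 1973.

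[24] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math., vol. 1206. Springer, 1986.
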